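# How Often Is an RR-set Repaired? A Cube-Root Law for Incremental Updates in Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a graph with $n$ nodes, adaptive influence maximization selects seeds one at a time and observes each cascade in full. To avoid resampling its reverse-reachable sets (RR-sets) in every round, the method of Guo, Feng, Zhang and Wang repairs only those containing a newly activated node. We ask how many repairs one RR-set needs over a whole campaign. In every triggering model, if the seeds are chosen independently of that RR-set, the expected number is at most $15\sigma/n^{2/3}\le 15n^{1/3}$, where $\sigma$ is the expected spread. The bound does not depend on the budget. Under the linear threshold model it is tight up to a constant for every exact update rule.

Under the independent cascade model, with the same independence, we determine the worst-case running time of their update. Over the rounds that end with fewer than $N\le n/2$ active nodes, its expected time is $O(\min\{k,D,N^{1/3},\sigma^{1/3}\})$ times that of generating one RR-set. Here $k$ bounds the number of seeds and $D$ the cascade depth, and one family of instances attains all four terms. For policies that read their RR-sets, we extend the bound on the number of repairs, though not on their time, with an additive $k^2\ln(n+1)$ for the whole pool.

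## 1 INTRODUCTION

An adaptive marketing campaign recruits a user, watches the cascade, and then decides whom to recruit next. Scalable algorithms make each decision from a pool of RR-sets [4, 5]. Every cascade changes the residual graph, so the pool goes out of date after each seed. Guo et al. [1] showed how to keep it unbiased: an RR-set is *polluted* if it contains an activated node, and only polluted sets need to be repaired. They report speedups of up to 50 times and observe that few sets get polluted.

Their analysis charges each update as much as a new RR-set. With $k$ seeds this gives $k$ generations, the same as resampling, and $k$ can be linear in $n$. We therefore ask: *can one RR-set really need a repair in a constant fraction of the rounds, however long the campaign?*

One might hope for $O(1)$ repairs. An RR-set that meets the cascade suggests that its target was about to be activated, and a target is activated only once. To see why this fails, take a path of $L$ edges, each of probability $p$, from the seed to the target. The target is activated with probability $p^L$. Its RR-set is polluted with probability $(1+L(1-p))p^L$, because the sample can cross the edge at which the real cascade stopped. We call such an edge a *near miss*. The question is how many near misses a campaign can accumulate before one succeeds.

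Our contributions are as follows. The first three concern policies that do not read the RR-set in question.

- **Number of repairs.** In every triggering model, an RR-set is repaired at most $15\sigma/n^{2/3}$ times in expectation (Theorem 3.4). Thus each adopter pollutes, amortized, an $O(n^{-2/3})$ fraction of the pool.
- **Time of repairs.** Under independent cascades, until $N\le n/2$ nodes are active, the update of [1] costs $O(\min\{k,D,N^{1/3},\sigma^{1/3}\})$ generations (Theorem 3.5). This requires a separate argument, since large RR-sets can be both costlier and more often polluted.
- **Lower bounds.** The first bound is tight under linear thresholds, and the second is tight under independent cascades (Theorems 4.1 and 4.2). In terms of $n$ alone, we only locate the worst-case number of repairs under independent cascades between $\Omega(n^{1/4})$ and $O(n^{1/3})$.
- **Policies that read the pool.** For an arbitrary policy, a pool of $\theta$ RR-sets needs at most $26\theta\sigma/n^{2/3}+k^2\ln(n+1)$ repairs in expectation (Theorem 3.6).

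## 2 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $N_{\rm in}(v)$ be the set of in-neighbors of $v$.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $s_t$, $A_t$ | the seed of round $t$ and the nodes it newly activates |
| $V_t$, $n_t$ | the inactive nodes after round $t$ and their number |
| $\sigma$ | the expected final number of active nodes |
| $R_r$ | the nodes that reach $r$ in the true realization |
| $\mu_t^r$ | the law of an RR-set with target $r$ after round $t$ |
| $x_t$ | the probability that an RR-set is polluted in round $t$ |
| $w$, $\bar w$ | a work function and its mean on a random RR-set of $G$ |

### 2.1 Influence Propagation and Realization

**Diffusion.** In a *triggering model* [2], each node $v$ independently draws a set $T_v\subseteq N_{\rm in}(v)$, and the edge $(u,v)$ is *live* if $u\in T_v$. These sets form the realization $\Phi$. In the independent cascade (IC) model, each $u$ joins $T_v$ independently with probability $p(u,v)$. In the linear threshold (LT) model, $T_v$ has at most one element, which is $u$ with probability $p(u,v)$. We write $R_r$ for the set of nodes with a live path to $r$ in $\Phi$, including $r$.

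**Campaign.** A policy selects inactive seeds $s_1,s_2,\dots$, at least one, until it stops. In round $t$, the set $A_t$ of inactive nodes reachable from $s_t$ becomes active, and the states of all edges leaving $A_t$ are revealed. This is full-adoption feedback [3]. The *depth* $d(r)$ of $r\in A_t$ is the length of a shortest live path from $s_t$ to $r$.

The policy may use its observations and random bits independent of $\Phi$. Let $\mathcal F_t$ consist of those bits and the observations of the first $t$ rounds. Seed costs and budgets only restrict the policy, so our upper bounds cover the budgeted problem.

**Residual instance.** Given $\mathcal F_t$, the sets $T_v$ for $v\in V_t$ are independent, and each has its original law conditioned on $T_v\subseteq V_t$. Under IC this is the usual residual graph. Under LT the remaining weights are renormalized.

For $r\in V_t$, let $\mu_t^r$ be the law of the set of nodes reaching $r$ in a fresh realization of this instance. It is also the conditional law of $R_r$ given $\mathcal F_t$. A *random RR-set* has a uniform target $r\in V_t$ and a node set drawn from $\mu_t^r$.

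### 2.2 RR-set Maintenance

An *update rule* starts from a random RR-set of $G$. After each round it is told $A_t$ and may change the set, using its own random bits.

**Definition 2.1.** A rule is *exact* if, for every fixed feasible sequence $A_1,A_2,\dots$, its set after each round is distributed as a random RR-set of the residual instance. It is *lazy* if it changes only polluted sets. Such a change is a *repair*. A policy is *oblivious* if it does not use the rule's random bits.

**Definition 2.2.** The *exposure* $x_t$ is the probability that a fresh random RR-set of the instance on $V_{t-1}$ meets the given set $A_t$. It is zero if round $t$ does not take place.

Given the campaign of an oblivious policy, an exact rule must change its set in round $t$ with probability at least $x_t$. An exact lazy rule does so with probability exactly $x_t$. Hence $\mathbb E\sum_t x_t$ is the smallest achievable expected number of changes.

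To measure time, we use a *work function* $w:2^V\to\mathbb R_{\ge0}$. It is *admissible* if it is constant, or if the model is IC and $w$ is monotone under inclusion. Put
$$w_r=\mathbb E\,w(R_r),\qquad \bar w=\frac1n\sum_r w_r .$$
A round is *$N$-early* if it ends with fewer than $N$ active nodes.

### 2.3 Existing Solutions

**Incremental update.** Under IC, Algorithm 5 of [1] stores an RR-set in breadth-first order. It keeps the part preceding the first activated node and resumes the random search from there. If the target is activated, it generates a new RR-set. The rule is lazy, and it is exact by [1, Lemma 4.3].

Its analogue in any triggering model finds the first sampled set $T_v$ containing an active node, redraws it from the residual law, and continues the search afresh. This is rejection sampling, so it is also exact.

For
$$w(Q)=\sum_{v\in Q}\bigl(1+|N_{\rm in}(v)|\bigr),\tag{1}$$
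generating an RR-set of $G$ by breadth-first search takes expected time $\Theta(\bar w)$. Replacing $Q$ by $Q'$ with Algorithm 5 takes time $O(w(Q)+w(Q'))$, including the upkeep of an index from nodes to RR-sets.

**Available bounds.** There are at most $k$ repairs. Under IC one can also charge each activated node for the RR-sets containing it, as is done for dynamic graphs [7, 8]. This bounds the number of repairs by the expected size of an RR-set. Both bounds can be linear in $n$.

## 3 OUR ANALYSIS

Fix an admissible $w$. For $r\in V_t$ define
$$\Delta_t(r)=\sum_{Q\subseteq V_t}w(Q)\bigl(\mu_t^r(Q)-\mu_{t-1}^r(Q)\bigr),$$
and let $\Delta_t(r)=0$ otherwise. If $w\equiv1$ and $r\in V_t$, this is the probability that a set drawn from $\mu_{t-1}^r$ meets $A_t$. Therefore
$$x_t=\frac1{n_{t-1}}\Bigl(|A_t|+\sum_r\Delta_t(r)\Bigr)\qquad\text{for }w\equiv1.\tag{2}$$

### 3.1 Near Misses in One Round

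Condition on $\mathcal F_{t-1}$ and fix $r\in V_{t-1}$. We reveal the cascade by *tests*. Initially $s_t$ is activated. While some untested edge leads from a node activated in this round to an inactive node, test the first such edge in a fixed order. A live edge is a *hit* and activates its head. A blocked edge is a *miss*.

Let $(u_j,v_j)$ be the $j$-th tested edge, and let $p_j$ be its probability of being a hit given the earlier tests. Define
$$G_j=p_j\,w(R_r)\,\mathbf 1\{v_j\in R_r,\ r\in V_t\}.$$
This is nonzero only if test $j$ is a miss that would otherwise have activated $r$.

**Lemma 3.1.** *We have $0\le\Delta_t(r)\le w_r$ and $\Delta_t(r)\le\mathbb E[\sum_jG_j\mid\mathcal F_t]$.*

The proof, given in the appendix, expresses the pollution of a sample in terms of the true realization alone.

Next, let
$$Y=w(R_r)\mathbf 1\{r\in A_t\},\qquad Z_j=\mathbb E[Y\mid\text{first }j\text{ tests}].$$
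When $0<p_j<1$, let $\delta_j$ be the value of $Z_j$ after a hit minus its value after a miss, and let
$$g_j=\mathbb E\bigl[w(R_r)\mathbf 1\{v_j\in R_r,\ r\in V_t\}\ \big|\ \text{first }j-1\text{ tests, test }j\text{ misses}\bigr].$$
Otherwise put $\delta_j=g_j=0$. Given the first $j-1$ tests, $G_j$ has mean $p_j(1-p_j)g_j$, and the increment of $Z$ has variance $p_j(1-p_j)\delta_j^2$.

**Lemma 3.2.** *We have $g_j\le\delta_j$. Moreover,*
$$\mathbb E[\Delta_t(r)\mid\mathcal F_{t-1}]\le\mathbb E[\,w(R_r)\,d(r)\,\mathbf 1\{r\in A_t\}\mid\mathcal F_{t-1}].\tag{3}$$

Both claims follow by coupling a miss with a hit; see the appendix. The first says that near misses force the martingale $Z$ to fluctuate. A nonnegative martingale that starts low cannot fluctuate much while staying low, and this yields our main lemma.

**Lemma 3.3.** *Let $1\le N\le\infty$ and $\lambda>0$. Let $K_t$ count the nodes of $A_t$ that are among the first $N$ activated in the campaign. Then, conditionally on $\mathcal F_{t-1}$,*
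$$\mathbb E\bigl[\Delta_t(r)\mathbf 1\{\text{round }t\text{ is }N\text{-early}\}\bigr]\le(2\lambda+1)\,\mathbb EY+\frac{w_r}{\lambda^2}\,\mathbb EK_t .$$

*Proof.* The case $w_r=0$ is trivial, so scale $w$ to make $w_r=1$. Put $y=\mathbb EY=Z_0$ and $h=1/\lambda$.

Call test $j$ *open* if $Z_0,\dots,Z_{j-1}<h$ and fewer than $N$ nodes are active before it. The open tests are $1,\dots,\tau$ for a bounded stopping time $\tau$, so $\mathbb EZ_\tau=y$.

If the round is $N$-early and $Z_\tau<h$, every test is open. If $Z_\tau\ge h$, we use $\Delta_t(r)\le1$, and this case has probability at most $\lambda y$. By Lemmas 3.1 and 3.2, the left side of the claim is therefore at most
$$\lambda y+\mathbb E\sum_{j\le\tau}p_j(1-p_j)\delta_j.\tag{4}$$

*Open tests with $\delta_j>h$.* The value of $Z_j$ after a miss is nonnegative, so a hit gives $Z_j\ge\delta_j>h$. Such a hit is the last open test. Hence these tests satisfy
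$$\mathbb E\sum p_j\delta_j=\mathbb E\sum\delta_j\mathbf 1\{\text{hit}\}\le\mathbb EZ_\tau=y.$$

*Open tests with $\delta_j\le h$.* Both possible values of $Z_j$ lie in $[0,2h]$. Let $\varphi(z)=z^2$ on $[0,2h]$ and $\varphi(z)=4hz-4h^2$ beyond. This function is convex, and $0\le\varphi(z)\le4hz$. Every test increases $\varphi(Z)$ in conditional expectation, and the tests under consideration increase it by exactly $p_j(1-p_j)\delta_j^2$. Thus they satisfy
$$\mathbb E\sum p_j(1-p_j)\delta_j^2\le\mathbb E\varphi(Z_\tau)\le4hy.$$
Since $\delta_j\le\delta_j^2/(4h^2)+h^2$, their contribution to (4) is at most
$$\frac yh+h^2\,\mathbb E\sum_{j\le\tau}p_j .$$
The last expectation is the expected number of open hits. Each open hit activates one of the first $N$ nodes, so this number is at most $K_t$. Adding the three contributions proves the lemma. ∎

### 3.2 The Number of Repairs

**Theorem 3.4.** *In every triggering model and for every policy,*
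$$\mathbb E\sum_tx_t\le\frac{15\,\sigma}{n^{2/3}}\le15\,n^{1/3}.$$
*If the policy is oblivious, this bounds the expected number of repairs made by any exact lazy rule.*

*Proof.* Apply Lemma 3.3 with $w\equiv1$, $N=\infty$ and $\lambda=n_{t-1}^{1/3}$. Write $\sigma_t=\mathbb E[|A_t|\mid\mathcal F_{t-1}]$ and sum over the $\lambda^3$ targets in $V_{t-1}$. This gives
$$\mathbb E\Bigl[\sum_r\Delta_t(r)\Bigm|\mathcal F_{t-1}\Bigr]\le(2\lambda+1)\sigma_t+\lambda\sigma_t .$$
By (2),
$$\mathbb E[x_t\mid\mathcal F_{t-1}]\le\frac{(3\lambda+2)\sigma_t}{n_{t-1}}\le\frac{5\sigma_t}{n_{t-1}^{2/3}}.\tag{5}$$
If the final spread is $S$, then
$$\sum_t\frac{|A_t|}{n_{t-1}^{2/3}}\le\int_{n-S}^nz^{-2/3}\,dz=3n^{1/3}\bigl(1-(1-S/n)^{1/3}\bigr)\le\frac{3S}{n^{2/3}} .$$
Taking expectations completes the proof. ∎

For $t=1$, inequality (5) is a statement about diffusion itself. Seeding all adopters of a cascade again, in a fresh realization, multiplies the expected spread by at most $5n^{1/3}$.

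Combining (2) with (3) also gives a bound for a particular instance:
$$\mathbb E\sum_tx_t\le\mathbb E\sum_t\frac1{n_{t-1}}\sum_{r\in A_t}\bigl(1+d(r)\bigr).$$
So pollution is rare when cascades are shallow and reach a small part of the graph. This is consistent with the measurements in [1].

### 3.3 The Time of Repairs

**Theorem 3.5.** *Let $w$ be admissible, the rule exact and lazy, and $1\le N\le n/2$. Consider an oblivious policy with at most $k$ seeds and all depths at most $D$, where $D\ge1$. The sets created by repairs in $N$-early rounds have expected total work at most*
$$10\,\bar w\cdot\min\{k,\ D,\ N^{1/3},\ \sigma^{1/3}\}.$$
*Under IC, with $w$ as in (1), the expected time of Algorithm 5 of [1] in these rounds is at most a constant times this bound.*

*Proof.* Condition on the campaign and consider an $N$-early round $t$. A set $Q\subseteq V_t$ held before the round is kept. By exactness, a repair therefore creates $Q$, with target $r$, with probability
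$$\frac{\mu_t^r(Q)}{n_t}-\frac{\mu_{t-1}^r(Q)}{n_{t-1}}.$$
Multiplying by $w(Q)$ and summing, the expected work created in this round is
$$\frac1{n_{t-1}}\sum_r\Delta_t(r)+\frac{|A_t|}{n_{t-1}}\,\bar w_t,\tag{6}$$
where $\bar w_t$ is the mean work of a random RR-set after round $t$.

By admissibility, the mean of $w$ under $\mu_t^r$ is at most $w_r$. Since $n_t>n/2$, we get $\bar w_t\le2\bar w$. The created work in one round has mean at most $\bar w_t$, which gives the bound $2k\bar w$. Moreover, the second terms of (6) sum to at most $(2N/n)\cdot2\bar w\le2\bar w$.

For the first terms, put $s=\min\{N,\sigma\}\ge1$. A node is activated at most once, so
$$\sum_t\mathbb E[w(R_r)\mathbf 1\{r\in A_t\}]\le w_r,\qquad\text{and also}\qquad\sum_t\mathbb EK_t\le s.$$
Lemma 3.3 with $\lambda=s^{1/3}$ bounds the expected sum of $\Delta_t(r)$ over the $N$-early rounds by $(3s^{1/3}+1)w_r$. Inequality (3) bounds it by $Dw_r$. The total of (6) is thus at most $(6s^{1/3}+4)\bar w$, and also at most $(2D+2)\bar w$.

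Finally, every set replaced in an $N$-early round is either the initial set or was created in an earlier such round. The time of Algorithm 5 is therefore at most a constant times the initial work plus the created work. ∎

### 3.4 Policies That Read the RR-sets

A policy that sees an RR-set can aim at it. Under LT, let a node $z$ have $q$ in-neighbors of weight $1/q$ and $q$ out-neighbors of weight 1. With probability above $1/2$, the maintained set contains $z$ and one of its in-neighbors. Let the policy always seed that in-neighbor. Then $z$ survives $\lfloor q/2\rfloor$ rounds with probability at least $1/2$, and the rule of Section 2.3 makes $\Omega(n)$ repairs.

However, each seed carries only about $\ln n$ nats of information, which limits what a policy can do to a large pool.

**Theorem 3.6.** *In any triggering model, let $\theta$ RR-sets be maintained by an exact lazy rule with independent random bits. Let an arbitrary policy, which may read these sets, select at most $k$ seeds. Suppose that at most $\Gamma$ seed sequences can occur once $\Phi$ and all randomness outside the pool are fixed. Then the expected total number of repairs is at most*
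$$26\,\theta\sigma/n^{2/3}+k\ln\Gamma .$$
*One can always take $\Gamma=(n+1)^k$.*

The proof in the appendix combines Theorem 3.4 with a maximal inequality over seed sequences.

The theorem applies to the selection pool of [1], which fails the independence hypothesis of their Lemma 4.3. A pool that grows up to a fixed cap $\theta$ is covered by maintaining all $\theta$ sets and leaving some unread until needed. Their verification pool affects the seeds only through rejections, each of which doubles its size. If that pool never shrinks, the rounds of at most $\log_2\theta$ rejections determine the seeds, and the additive term falls to $O(k\log(k+2)\log\theta)$.

## 4 LOWER BOUNDS

Both constructions send a critical cascade through $L$ layers. A cascade of width about $L$ survives to the last layer with constant probability and activates about $L^2$ nodes. We choose the layer size so that it meets an independent RR-set with constant probability, but activates the target only with probability $O(1/L)$. This can be repeated $L$ times, at a price of $O(L^3)$ activations in the layers.

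**Theorem 4.1.** *For every $L\ge1$ there is an LT instance with $n=\Theta(L^3)$ and a fixed sequence of $L$ seeds with the following property. For every $k\le L$, the first $k$ seeds have expected spread $\sigma=O(kn^{2/3})$, and every exact rule changes its RR-set at least $k/100$ times in expectation.*

Thus both inequalities of Theorem 3.4 are tight up to constants.

**Theorem 4.2.** *Let $L\ge1$ and $N=1200L^3$. There are two IC instances, each with $n\ge2N$, a fixed sequence of $L$ seeds, and depths at most $L+2$, such that:*

*(a) In the first, $n=\Theta(L^4)$, and every exact rule changes its RR-set $\Omega(L)$ times in expectation during the $N$-early rounds.*

*(b) In the second, $\sigma=O(L^3)$, and Algorithm 5 of [1] spends expected time $\Omega(L\bar w)$ during the $N$-early rounds, with $w$ as in (1).*

In (b), all four terms of the minimum in Theorem 3.5 are $O(L)$, so none can be replaced by a smaller power. The proofs are in the appendix.

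These campaigns arise in the budgeted problem. Give the $L$ seeds cost 1, give all other nodes cost $L+1$, and let the budget be $L$. Up to order, no other campaign spends the budget.

The bounds on the number of changes also tolerate a small bias. A rule that stays within total variation distance $\varepsilon$ of the correct law must change its set in round $t$ with probability at least $x_t-2\varepsilon$.

## 5 RELATED WORKS

RR-sets are due to Borgs et al. [4], and the adaptive problem was formulated by Golovin and Krause [3]. Huang et al. [5] sample anew in each round, while Vaswani and Lakshmanan [6] postpone regeneration until enough nodes have been activated. The closest work is that of Guo et al. [1], who supply the update rule and its exactness. We know of no earlier bound on its total number of repairs that is sublinear in $n$ for all graphs and budgets. The nearly linear time algorithms of Seddighin [15] and Zhang [16] concern non-adaptive seed selection.

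Ohsaka et al. [7], Yang et al. [8] and Peng [9] maintain RR-sets while a graph is changed from outside. In our setting the deleted sets are themselves cascades, which is what makes amortization possible. Under IC one can also store the sampled live edges and only prune them, as in [7], and decremental reachability [10] does this in nearly linear total time. Hence Theorem 4.2(b) is specific to Algorithm 5, whereas Theorem 4.2(a) applies to pruning as well.

While $r$ is inactive, $\mu_t^r$ is the posterior law of $R_r$. Neyman [11] bounds the expected total $\ell_1$ variation of a $k$-step posterior martingale by $\sqrt{2kH}$, where $H$ is the initial entropy. Here $k$ and $H$ can both be linear in $n$.

Our proofs borrow three ideas. Near misses are pivotal edges, as in Russo's formula [13]. The variance step of Lemma 3.3 adapts the argument of O'Donnell and Servedio [12], who bound the total influence of a monotone function by the square root of its decision-tree cost. Stopping the martingale at a low level, and counting activations instead of queries, leads to the cube root. Theorem 3.6 uses the description-length argument of adaptive data analysis [14]. De Azevedo and Hennebelle [17] use other percolation inequalities to bound adaptivity gaps.

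## 6 CONCLUSION

Under an oblivious policy, an RR-set needs $O(n^{1/3})$ repairs in expectation over a campaign of any length, and this is tight under LT. Under IC, until half of the graph is active, the time of the incremental update obeys a tight cube-root bound in the spread. Two questions remain open. The first is the exponent of $n$ for the number of repairs under IC, which lies between $1/4$ and $1/3$. The second is whether the time bound extends to the pool from which seeds are selected. We have bounded only the number of repairs in that pool, so we do not claim a running time for the full algorithm of [1].

## A MISSING PROOFS

### A.1 Proof of Lemma 3.1

Condition on $\mathcal F_t$ and assume $r\in V_t$, since otherwise $\Delta_t(r)=0$. For $v\in V_t$, let $f_v$ be the probability that a fresh triggering set of $v$, drawn in the instance on $V_{t-1}$, meets $A_t$.

Let $Q\subseteq V_t$. The event that the RR-set of $r$ equals $Q$ depends only on the triggering sets of nodes in $Q$, and it forces each of them to lie inside $Q$. Passing from $V_{t-1}$ to $V_t$ conditions these independent sets on avoiding $A_t$. Therefore
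$$\mu_{t-1}^r(Q)=\mu_t^r(Q)\prod_{v\in Q}(1-f_v).$$
Since $\mu_t^r$ is the conditional law of $R_r$,
$$\Delta_t(r)=\mathbb E\Bigl[w(R_r)\Bigl(1-\prod_{v\in R_r}(1-f_v)\Bigr)\Bigm|\mathcal F_t\Bigr].\tag{7}$$

This lies between 0 and the mean of $w$ under $\mu_t^r$. That mean is at most $w_r$: this is trivial for constant $w$, and under IC deleting nodes can only shrink an RR-set.

For $v\in V_t$, every edge from $A_t$ to $v$ was tested and missed. Tests into other nodes reveal nothing about $T_v$, so the chain rule gives $1-f_v=\prod_{j:v_j=v}(1-p_j)$. The last factor in (7) is therefore at most $\sum_{j:v_j\in R_r}p_j$. ∎

### A.2 Proof of Lemma 3.2

Condition on the first $j-1$ tests, with $0<p_j<1$. The triggering sets are still independent. Couple a realization in which test $j$ misses with one in which it hits, so that they agree on all $T_v$ with $v\ne v_j$. Under IC, let them differ only in the tested edge. By admissibility, $w(R_r)$ is at least as large in the hit realization.

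Let $U$ be the set of nodes activated in this round before test $j$. Whether $r$ is reachable from $U\cup\{v_j\}$ does not depend on $T_{v_j}$. In the hit realization, this event is $\{r\in A_t\}$. In the miss realization, it is the disjoint union of $\{r\in A_t\}$ and $\{v_j\in R_r,\ r\in V_t\}$. Multiplying by the work and taking expectations gives $g_j\le\delta_j$.

For (3), let $E_j$ be the event that $v_j\in R_r$ and no live path from $U$ to $r$ avoids $v_j$. It does not depend on $T_{v_j}$, and it contains $\{v_j\in R_r,\ r\in V_t\}$. The same coupling gives $g_j\le\mathbb E[w(R_r)\mathbf 1_{E_j}\mid\text{hit}]$. Hence
$$p_j(1-p_j)g_j\le\mathbb E\bigl[w(R_r)\mathbf 1\{E_j,\ \text{test }j\text{ hits}\}\bigr].$$

If test $j$ hits and $E_j$ holds, then $r\in A_t$ and $v_j$ lies on every live path from $s_t$ to $r$. Different hits have different heads, none equal to $s_t$. So this happens for at most $d(r)$ indices $j$. Summing over $j$ and applying Lemma 3.1 proves (3). ∎

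### A.3 Proof of Theorem 3.6

Fix $\Phi$ and the randomness outside the pool. Each possible seed sequence $\mathbf s$ then determines the sets $A_t$ and the total exposure $x(\mathbf s)$. Let $X_i(\mathbf s)$ be the number of repairs of the $i$-th RR-set when its random bits are run against $\mathbf s$.

For fixed $\mathbf s$, these variables are independent, lie in $[0,k]$, and have mean $x(\mathbf s)$. Put
$$F(\mathbf s)=\sum_iX_i(\mathbf s)-(e-1)\,\theta\,x(\mathbf s).$$
Since $e^z\le1+(e-1)z$ on $[0,1]$, we have $\mathbb E\,e^{F(\mathbf s)/k}\le1$. Jensen's inequality now gives
$$\mathbb E\max_{\mathbf s}F(\mathbf s)\le k\ln\sum_{\mathbf s}\mathbb E\,e^{F(\mathbf s)/k}\le k\ln\Gamma .$$

Apply this to the sequence actually selected and remove the conditioning. The pool's random bits are independent of $\Phi$, so Theorem 3.4 bounds the expected exposure of that sequence by $15\sigma/n^{2/3}$. Finally, $15(e-1)<26$. ∎

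### A.4 Proof of Theorem 4.1

**Instance.** Take layers $0,\dots,L$ of $W=32L^2$ nodes each. Each node of layer $i\ge1$ has an edge of weight $1/W$ from every node of layer $i-1$. A node $z$ has an edge of weight $1/W$ from every node of layer $L$.

The seeds $s_1,\dots,s_L$ have no in-edges, and they have edges of weight 1 to disjoint groups of $L$ nodes in layer 0. Finally, $z$ has edges of weight 1 to new *leaves*, which make up half of all nodes. Thus $n=\Theta(L^3)$.

**Spread.** Every node has at most one live in-edge, so the seeds reach disjoint sets. Let $a_i$ count the nodes of $A_t$ in layer $i$. Then $a_0=L$, and $a_{i+1}$ given $a_i$ is $\mathrm{Bin}(W,a_i/W)$. Hence
$$\mathbb Ea_i=L,\qquad\mathbb Ea_i^2\le L^2+iL\le2L^2 .$$
Each seed reaches $z$ with probability $L/W$. So its expected spread is $O(L^2+n/L)=O(n^{2/3})$, and $z$ is ever activated with probability at most $1/32$.

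**Exposure.** Put $X=\sum_{i=1}^La_i/W$. Then $\mathbb EX=1/32$, and $\|X\|_2\le\sqrt2/32$ by the triangle inequality.

Suppose $z\in V_{t-1}$. A fresh RR-set of $z$ contains one independent, uniformly random inactive node from each layer. It therefore meets $A_t$ with probability at least $1-e^{-X}$. The RR-set of a leaf contains that of $z$, and the leaves form at least half of $V_{t-1}$. Using $1-e^{-X}\ge X-X^2/2$ and Cauchy–Schwarz,
$$2\,\mathbb Ex_t\ge\mathbb EX-\|X\|_2\sqrt{1/32}-\tfrac12\mathbb EX^2\ge\tfrac1{32}-\tfrac1{128}-\tfrac1{1024}>\tfrac1{50}.$$
Summing over $t\le k$ proves the theorem. ∎

### A.5 Proof of Theorem 4.2

**Common instance.** Let $W=4N$ and $\eta=L^3/W=1/4800$. Take seeds $s_1,\dots,s_L$, layers $1,\dots,L$ of $W$ nodes each, a node $z$, and $\ell$ leaves. The edges go:

- from every seed to every node of layer 1, with probability $L/W$;
- from every node of layer $i$ to every node of layer $i+1$, with probability $1/W$;
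- from every node of layer $L$ to $z$, with probability $L/W$;
- from $z$ to every leaf, with probability 1.

Let $\mathcal G_t$ be the event that after round $t$ the node $z$ is inactive and fewer than $N$ nodes are active. These events decrease with $t$.

By counting live paths, each seed reaches at most $L$ nodes per layer in expectation. So $z$ is ever activated with probability at most $\eta$, and the expected number of active seeds and layer nodes is at most $2L^3$. Markov's inequality gives
$$\mathbb P(\mathcal G_L^c)\le\eta+2L^3/N<1/400 .$$

**Moments in one round.** Condition on a history in $\mathcal G_{t-1}$. Let $b_i$ nodes of layer $i$ be active, so $\sum_ib_i<W/4$. Let $a_i$ count the nodes of $A_t$ in layer $i$. Then $a_1$ is $\mathrm{Bin}(W-b_1,L/W)$, and $a_{i+1}$ given $a_i$ is
$$\mathrm{Bin}\bigl(W-b_{i+1},\ 1-(1-1/W)^{a_i}\bigr).$$
The latter has mean between $a_i-a_ib_{i+1}/W-a_i^2/(2W)$ and $a_i$, and second moment at most $a_i^2+a_i$. By induction,
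$$\mathbb Ea_i\le L,\qquad\mathbb Ea_i^2\le2L^2,\qquad\mathbb Ea_i\ge L-L/4-\eta\ge L/2 .$$

Draw an independent RR-set of $z$ in the instance on $V_{t-1}$, with $\rho_i$ nodes in layer $i$. Reading the layers backwards shows that $\rho_i$ obeys the same bounds. Hence $X=\sum_ia_i\rho_i/W$ satisfies
$$\mathbb EX\ge\eta/4,\qquad\|X\|_2\le2\eta .$$

**Pollution.** By symmetry, given the $\rho_i$, the parts of this RR-set in the layers are independent uniform subsets of the nodes inactive before the round. It thus meets $A_t$ in some layer with probability at least $1-e^{-X}$.

Set $X=0$ outside $\mathcal G_{t-1}$ and remove the conditioning. By Cauchy–Schwarz,
$$\mathbb E\bigl[(1-e^{-X})\mathbf 1_{\mathcal G_t}\bigr]\ge\mathbb EX-\|X\|_2\sqrt{\mathbb P(\mathcal G_L^c)}-\tfrac12\mathbb EX^2\ge\frac{399}{400}\cdot\frac\eta4-\frac\eta{10}-2\eta^2\ge\frac\eta8 .$$

Call round $t$ *marked* if $\mathcal G_t$ holds, the maintained set has a leaf as its target, and it meets $A_t$ in a layer. Marked rounds are $N$-early. For an exact rule, each inactive leaf is the target with probability at least $1/n$. Therefore
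$$\mathbb E[\text{number of marked rounds}]\ge L\cdot\frac\ell n\cdot\frac\eta8.\tag{8}$$

**Part (a).** Choose $\ell$ so that the leaves are half of all nodes. Then $n=\Theta(L^4)$, and (8) is $\Omega(L)$.

**Part (b).** Choose $\ell=L$, so that $\sigma=O(L^3)$. Add a path $y_{L+1}\to\dots\to y_1\to z$ and $M$ further nodes, each with an edge to $y_{L+1}$. All new edges have probability 1. No new node is ever activated, so (8) remains valid with the new value of $n$.

Only $2L+2$ targets are reachable from $y_{L+1}$, and each of the $M$ further nodes has an RR-set of work 1. For $M$ sufficiently large in terms of $L$, we therefore have $n\bar w=O(LM)$.

In a marked round, the first activated node of the RR-set has breadth-first depth at most $L+1$. The $M$ further nodes have depth $L+3$, so Algorithm 5 discards and rediscovers all of them. By (8), its expected time is $\Omega(L^2M/n)=\Omega(L\bar w)$. ∎
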